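# Request Merging Can Collapse a Multiuser MISO Multicast Queue at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiuser MISO base station can merge the pending requests for a file and serve them in one transmission. The resulting Simple Multicast Queue (SMQ) is stable at every request rate, since each of the $N$ files has at most one waiting entry. We ask whether merging can nevertheless be much worse than not merging. Consider $L$ antennas, $K$ users with i.i.d. Rayleigh channels, $S\le L$ streams and a Zipf exponent below one. Let the power $P$ be large and the normalised request rate be $\lambda\le\rho\log_2P$, with $\rho<1$ fixed. Without merging, the mean delay is bounded independently of $N$. The same holds for SMQ with OMA, NOMA or rate splitting, and with SDMA-based max-min fair (MMF) beamforming if $S(K-L)<K$. If $S(K-L)\ge K$, we prove that SMQ with MMF beamforming collapses: once $\lambda$ exceeds a constant independent of $P$, its stationary mean delay is $\Theta(N)$ as $N\to\infty$. In this regime a queue started empty hides the collapse for exponentially many services, and the fixed point equation proposed for the delay has at least three solutions. For uniform popularity and large $\lambda$ we also find the leading constant of the collapsed delay.

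**Keywords:** MISO, Multigroup Multicasting, Queueing Delay, Congestion Collapse, Metastability, SDMA, NOMA, Rate Splitting.

## I. Introduction

Video traffic brings many requests for the same files to a base station (BS). Panju et al. [2] proposed a queue that merges such requests. Raghu, Panju and Sharma [1] combined this queue, called SMQ, with multi-antenna beamforming and proved that it is always stable. From numerical experiments they drew three conclusions for homogeneous channels. Requests should be merged as far as possible, plain MMF beamforming makes rate splitting unnecessary, and their approximation of the delay has a unique fixed point.

Stability here only guarantees a delay of order $N$, the time needed to send the whole library. One would hope that SMQ does much better whenever a queue without merging carries the same traffic with ease. However, a file that waits longer collects more users, and larger groups can be harder to separate in space. Service then slows down and the next files wait longer still. We ask whether this feedback can dominate the stationary behaviour of a lightly loaded network.

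The closest physical layer result is due to Joudeh and Clerckx [3]. For fixed disjoint groups, they show that the MMF rate saturates at high SNR when antennas are too few, and that degraded beamforming or rate splitting prevents this. Imperfect channel knowledge is treated in [4]. In these works the groups are given. In SMQ they are produced by the queue, they overlap, and in a short queue they are nearly always singletons. Delay bounds for multi-antenna multicast to a fixed group are given in [5].

Queues in which congestion lengthens service are studied in [6], [7], which find bistability in many-server models with a prescribed slowdown. Networks with several stable points are analysed in [8]. The slowdown in SMQ is not monotone, since the interference between streams vanishes again when every user wants every file. The rate of new entries also depends on which files are waiting. To our knowledge, neither multiple operating points nor the choice among them under stationarity has been established for SMQ.

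Our contributions are the following. All assume i.i.d. Rayleigh channels, $S\le L$ and a Zipf exponent below one. The first three concern large $P$ and $\lambda\le\rho\log_2P$.

- We bound the delay independently of $N$ for the queue without merging, and for SMQ in every case except MMF beamforming with $S(K-L)\ge K$ (Theorem 1).
- In that remaining case, we prove that the stationary delay is $\Theta(N)$ for all $\lambda\ge\lambda_0$, where $\lambda_0$ does not depend on $P$ (Theorem 2). Thus merging can increase the delay by an unbounded factor.
- In the same regime, for large $N$, a simulation started empty misses the collapse for $e^{\Omega(N)}$ services (Theorem 2), and the fixed point of [1] is not unique (Proposition 2).
- For uniform popularity and any power, we show that as $N\to\infty$ the scaled stationary backlog concentrates on zero and the limiting fixed points (Theorem 3). This gives the collapsed delay for large $\lambda$ (Corollary 1).

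Section II gives the model and Section III estimates the service times. Section IV derives a recursion for the queue. Section V proves the collapse, Section VI treats the fixed points, and Section VII concludes.

*Notation:* $[N]=\{1,\dots,N\}$, $x^+=\max(x,0)$ and $\ell=\log_2P$. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters $L,K,S,\gamma,r_0,\rho,\epsilon$, but never on $N$, $P$ or $\lambda$.

## II. System Model

We use the homogeneous model of [1]. A BS with $L$ antennas and power $P\ge1$ serves $K$ users, each with unit noise power. Time is normalised so that a file sent at $r$ bits/s/Hz takes time $1/r$. The channels $\mathbf h_k\sim\mathcal{CN}(0,\mathbf I_L)$ are independent, known at the BS, and redrawn for each transmission.

User $k$ requests file $i\in[N]$ according to an independent Poisson process of rate $\lambda p_i/K$, where $p_i\propto i^{-\gamma}$, $\sum_ip_i=1$ and $0\le\gamma<1$. Since $N^{1-\gamma}\le\sum_i i^{-\gamma}\le N^{1-\gamma}/(1-\gamma)$,
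$$1-\gamma\le Np_i\le(i/N)^{-\gamma}.\tag{1}$$

**Simple Multicast Queue:** An *entry* consists of a file and a list of users. A file is *free* if it has no waiting entry; a file in service can be free. A request for a free file creates an entry at the tail. Any other request is merged into the waiting entry of its file. Whenever the BS is available and entries are waiting, it serves the first $S$ of them together, or all of them if there are fewer. We call these entries a *batch*. The batch is *full* if it has $S$ entries.

**FIFO queue:** This is the same system with every request kept as a separate entry and sent as a separate stream.

We write $E[D]$ for the stationary mean sojourn time of a request, including its service.

## III. Beamforming Schemes and Service Times

### A. The Schemes

Consider a batch with lists $A_1,\dots,A_{S'}$, where $S'\le S$. In *MMF beamforming* (problem P1 of [1]), each user decodes the streams it wants and treats the others as noise. For beams with $\sum_j\|\mathbf w_j\|^2\le P$, put
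$$\mathrm{SINR}_{kj}=\frac{|\mathbf h_k^H\mathbf w_j|^2}{1+\sum_{i:k\notin A_i}|\mathbf h_k^H\mathbf w_i|^2}.$$
The transmit time is $T^*=1/r^*$, where $r^*$ is the largest $r$ for which some choice of beams satisfies
$$|\mathcal B|\,r\le\log_2\Big(1+\sum_{j\in\mathcal B}\mathrm{SINR}_{kj}\Big)\quad\text{for all }k\text{ and all }\mathcal B\subset\{j:k\in A_j\}.\tag{2}$$
This is SDMA when the lists are disjoint, and OMA when $S=1$.

For the NOMA scheme *MMF-SIC* and the rate splitting scheme *MMF-RS* (P2 and P3 of [1]) we need only two facts. First, $T^*\to\infty$ as the channels tend to zero. Second, both may place all the data in one stream decoded by every user of the batch. Hence, for any unit vector $\mathbf v$,
$$T^*\le\frac{S}{\min_k\log_2(1+P|\mathbf h_k^H\mathbf v|^2)}.\tag{3}$$

As in [1], we fix a threshold $r_0>0$. If $T^*>1/r_0$, the BS waits for time $1/r_0$ and tries again with new channels. The *service time* $T$ includes these waits.

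### B. Jammed Batches

For a set $\mathcal J$ of streams let $U_{\mathcal J}=\bigcup_{j\in\mathcal J}A_j$. Under MMF beamforming, call a batch *jammed* if some nonempty $\mathcal J$ satisfies
$$|U_{\mathcal J}\setminus A_j|\ge L\quad\text{for every }j\in\mathcal J.\tag{4}$$
Under the other two schemes no batch is called jammed. A batch of singleton lists is never jammed, because $S\le L$.

**Lemma 1.** *Under MMF beamforming, a jammed batch exists if and only if*
$$S(K-L)\ge K.\tag{5}$$
*In that case the minimum of $\sum_j(K-|A_j|)$ over full jammed batches is $\kappa=L\lceil K/(K-L)\rceil$.*

*Proof.* Suppose (4) holds and let $u=|U_{\mathcal J}|\le K$. Each list in $\mathcal J$ has at most $u-L$ users, so $|\mathcal J|\ge u/(u-L)\ge K/(K-L)$. This gives (5). Each of these lists omits at least $L$ users, which gives the lower bound $\kappa$. Conversely, cover $[K]$ by $\lceil K/(K-L)\rceil$ lists of size $K-L$, and let the remaining lists equal $[K]$. ∎

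Condition (5) fails for $S=1$, and for $S=2$ it reads $K\ge2L$. The next proposition adapts the degrees of freedom arguments of [3], including their layered powers, to overlapping groups.

**Proposition 1.** *There are constants $\beta,\xi\in(0,1]$ such that the following hold for all three schemes and all lists.*

1. *$E[e^{2\beta T}]\le C$, and $\Pr(T\ge\xi)\ge\delta_P$ for some $\delta_P>0$ depending on $P$.*
2. *If the batch is jammed, $\Pr(T\ge\xi)\ge1/2$ for every $P$.*
3. *Otherwise $E[e^{\beta T}]\le1+\beta\mu$, where $\mu=(1+o(1))S/\ell$ as $P\to\infty$.*

*Proof.* 1) For MMF take $\mathbf w_j=\mathbf e_j/\sqrt S$, with $\mathbf e_j$ the standard basis vectors. If each $\mathbf h_k$ is within distance one of $R\sum_{j:k\in A_j}\mathbf e_j$, and the constant $R$ is large, then $r^*\ge r_0$. So each attempt succeeds with probability at least $c$. For the other schemes this follows from (3). Hence $r_0T$ is dominated by a geometric variable, which gives $\beta$. If all channels are close enough to zero, the first attempt fails. This gives $\delta_P$ for any $\xi\le1/r_0$.

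2) Let $\sigma>0$ be the least singular value among the matrices formed by $L$ distinct channels. Given any beams, let $\mathbf w_j$ have the largest norm in $\mathcal J$. If it is zero, so is the rate. Otherwise, by (4), some $k\in U_{\mathcal J}\setminus A_j$ has $|\mathbf h_k^H\mathbf w_j|^2\ge\sigma^2\|\mathbf w_j\|^2/L$. This user wants some stream $i\in\mathcal J$, and $\mathrm{SINR}_{ki}\le L\|\mathbf h_k\|^2/\sigma^2$. Thus $r^*$ is bounded by a finite random variable that does not depend on $P$. Take $\xi$ small enough.

3) Consider MMF. Since (4) fails for every $\mathcal J$, we can remove streams one at a time and label them so that $B_j=(\bigcup_{i\ge j}A_i)\setminus A_j$ has at most $L-1$ users. Choose a unit vector $\mathbf v_j$ orthogonal to the channels of $B_j$, as a function of those channels only. For $k\in A_j$, the gain $|\mathbf h_k^H\mathbf v_j|^2$ is then exponential with mean one. With probability $1-O(\ell^{-3})$, all these gains are at least $\ell^{-3}$ and all $\|\mathbf h_k\|^2\le\ell$.

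Send stream $j$ along $\mathbf v_j$ with power $P^{(S'+1-j)/S'}/S'$. Let $j_k$ be the last stream wanted by user $k$. Unwanted streams before $j_k$ are nulled at $k$, so its noise plus interference is at most $2\ell P^{(S'-j_k)/S'}$. Each wanted stream therefore has
$$\mathrm{SINR}_{kj}\ge P^{(j_k-j+1)/S'}/(2S\ell^4).$$
The least element $j$ of a set $\mathcal B$ in (2) satisfies $j_k-j+1\ge|\mathcal B|$. Hence $T^*\le S/(\ell-C\ln\ell)$ for large $P$. For the other schemes, (3) with a fixed $\mathbf v$ gives the same bound with the same probability. By part 1 and Cauchy–Schwarz, the exceptional event adds $O(\ell^{-3/2})$ to $E[e^{\beta T}]$. ∎

## IV. Stationarity and a Recursion for SMQ

### A. The Backlog

Let $\Pi$ be a Poisson process of rate $\lambda$ whose points carry independent file labels with law $(p_i)$. A point creates an entry if its file is free, and is discarded otherwise. Each entry gets a uniformly chosen first user and its own independent Poisson stream of merged requests. By the independence of Poisson increments, this has the law of SMQ. In particular, if an entry for file $i$ waits for time $w$, each other user is on its list independently with probability
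$$1-e^{-\lambda p_iw/K}.\tag{6}$$

Let batch $n$ start service at $t_n$ and finish at $z_n=t_n+T_n$. If it is full, let $s_n$ be the arrival time of its last entry. Otherwise let $s_n=t_n$. For a queue started empty put $s_0=z_0=0$. Batch $n+1$ consists of the entries arriving in $(s_n,s_{n+1}]$, and $t_{n+1}=\max(z_n,s_{n+1})$. So the *backlog* $W_n=z_n-s_n$ obeys a Lindley recursion:
$$W_{n+1}=Y_{n+1}+T_{n+1},\qquad Y_{n+1}=\big(W_n-(s_{n+1}-s_n)\big)^+.\tag{7}$$
The waiting times of the entries of batch $n+1$ lie in $[Y_{n+1},W_n]$.

Let $\mathcal F_n$ be generated by $\Pi$ up to $s_n$ and by the merged requests, lists and service times of the batches up to $n$. The time $s_{n+1}$ is found by reading $\Pi$ forward. We stop at the $S$th new entry, or at the later of $z_n$ and the first new entry, whichever comes first. Thus, given $\mathcal F_n$, the process $\Pi$ after $s_n$ is a fresh Poisson process. Let $\mathcal F_n^+$ also include $\Pi$ up to $s_{n+1}$. Given $\mathcal F_n^+$, the lists of batch $n+1$ are independent and follow (6).

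### B. Mean Sojourn Time

The batches regenerate whenever the system empties, and the cycles are aperiodic with finite mean [1, Proposition 1]. The batch sequence therefore converges in total variation to a stationary version [9]. Bounds that hold for all large $n$ from the empty start pass to this version.

Let $\nu_n$ be the number of requests served in batch $n$, and $\Delta_n$ the sum of their sojourn times. Under stationarity, $E[D]=E[\Delta_n]/E[\nu_n]$. An entry for file $i$ with wait $w$ holds $1+\lambda p_iw$ requests on average, and their mean total wait is
$$w(1+\lambda p_iw/2).\tag{8}$$
Put $\bar\nu=E[\nu_{n+1}\mid\mathcal F_n^+]$, and let $\bar T\le C$ bound the mean service time of every possible batch. Then
$$1\le\bar\nu\le S+\lambda W_n,\qquad\tfrac12Y_{n+1}\bar\nu\le E[\Delta_{n+1}\mid\mathcal F_n^+]\le(W_n+\bar T)\bar\nu.\tag{9}$$
In SMQ at most $N$ entries wait at time $s_n$, so
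$$W_n\le T_{n-N}+\dots+T_n,\qquad E[W_n^4]\le CN^4.\tag{10}$$
By Cauchy–Schwarz, an event in $\mathcal F_n^+$ of probability $e^{-\Omega(N)}$ therefore contributes $o(1)$ to $E[\Delta_{n+1}]$ and $E[\nu_{n+1}]$.

### C. Systems with Bounded Delay

We use an exponential drift argument of the standard kind [10]. Fix $\rho<1$, let $\lambda\le\rho\ell$, and take $P$ so large that $\lambda\mu\le S(1+\rho)/2$. Put $V_n=e^{\beta W_n}-1$, and let $\chi_n$ be the indicator that batch $n$ is jammed.

Let $\Gamma$ be the time from $s_n$ to the $S$th following point of $\Pi$. A full batch has $s_{n+1}-s_n\ge\Gamma$, and any other batch has $Y_{n+1}=0$. In both cases $e^{\beta Y_{n+1}}\le1+V_ne^{-\beta\Gamma}$. Also $E[e^{-\beta\Gamma}]\le\lambda/(\lambda+\beta S)$ and
$$\frac{(1+\beta\mu)\lambda}{\lambda+\beta S}=1-\frac{\beta(S-\lambda\mu)}{\lambda+\beta S}.$$
By (7) and Proposition 1, there is a constant $c_0>0$ such that
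$$E[V_{n+1}\mid\mathcal F_n]\le\Big(1-\frac{2c_0}{1+\lambda}\Big)V_n+\frac C\ell+C\,E\big[e^{\beta Y_{n+1}}\chi_{n+1}\mid\mathcal F_n\big].\tag{11}$$

**Theorem 1.** *Consider the FIFO queue with MMF beamforming, or SMQ with MMF-SIC or MMF-RS, or SMQ with MMF beamforming and $S(K-L)<K$. For all sufficiently large $P$, all $N$ and all $0<\lambda\le\rho\log_2P$,*
$$E[D]\le C(1+\lambda)^2/\log_2P.$$

*Proof.* No batch is jammed in these systems, so we may take $\bar T=\mu$. The FIFO queue is a bulk service queue, stable because $\lambda\mu<S$. Relations (7), (9) and (11) hold for it with no point of $\Pi$ discarded. In each system (11) gives $E[V_n]\le C(1+\lambda)/\ell$. Since $W_n+W_n^2\le CV_n$, the claim follows from (9). ∎

## V. Collapse of SMQ with MMF Beamforming

**Theorem 2.** *Consider SMQ with MMF beamforming and $S(K-L)\ge K$. For every $\epsilon>0$ and $\rho\in(0,1)$ there is $\lambda_0$, independent of $P$ and $N$, such that the following hold whenever $\lambda_0\le\lambda\le\rho\log_2P$ and $N\ge N_0(\lambda,P)$.*

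*(a) The stationary mean sojourn time satisfies*
$$\frac{N}{\lambda^{1+\epsilon}}\le E[D]\le\frac{CN\ln\lambda}{\lambda}.$$

*(b) There is $b=b(\lambda)>0$ such that, if the queue starts empty and $n\le e^{bN}$, the average sojourn time of the requests served in the first $n$ batches has expectation at most $C\lambda$.*

The idea is that a run of jams which builds a large backlog, though rare, is far more likely than any event which removes it. The main obstacle is that a very long wait fills the lists, which ends the jams and could let the BS flush the queue. Lemmas 3 and 4 show that this is too unlikely to matter.

Throughout the section we first take $\lambda_0$ large, which also makes $P$ large, and then take $N$ large. The queue starts empty. Put
$$m=SK,\qquad\eta=\min\Big(\frac\epsilon4,\frac1{6m}\Big),\qquad\theta=\frac{\eta}{1+\eta},$$
$$M=\frac N\lambda,\qquad a=M\lambda^{-2\eta},\qquad a_0=M\lambda^{-3\eta},\qquad\omega=\frac{\lambda p_N}K.$$
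By (1), $c\le\omega M\le1$. Call file $i$, and any entry for it, *cold* if $i\ge N/(1+\eta)$. There are at least $\theta N$ cold files, and each has $p_N\le p_i\le(1+\eta)p_N$.

### A. Probability of a Jam

**Lemma 2.** *We have $E[\chi_{n+1}\mid\mathcal F_n^+]\le Ce^{-\kappa\omega Y_{n+1}}$. If $W_n\ge\xi$ and at least $\zeta N\ge2S$ cold files are free at time $s_n$, then*
$$\Pr\big(s_{n+1}\le s_n+\tfrac\xi2,\ T_{n+1}\ge\xi\mid\mathcal F_n\big)\ge c\,\zeta^S\min(1,W_n/M)^m\,e^{-(1+\eta)\kappa\omega W_n}.\tag{12}$$

*Proof.* The first bound is trivial if the batch is not full. A full jammed batch has at least $\kappa$ pairs $(k,j)$ with $k\notin A_j$. By (6), each such tuple of lists has probability at most $e^{-\kappa\omega Y_{n+1}}$, and there are at most $2^m$ tuples.

For (12), with probability at least $c\zeta^S$ the next $S$ points of $\Pi$ arrive within time $\xi/2$ and carry distinct free cold files. They then form batch $n+1$, with waits in $[W_n/2,W_n]$. Fix a tuple of lists attaining $\kappa$ in Lemma 1. The first user of each entry belongs to the prescribed list with probability at least $1/K$. Each other prescribed user is present with probability at least $c\min(1,W_n/M)$. Each of the $\kappa$ prescribed absences has probability at least $e^{-(1+\eta)\omega W_n}$. Multiply these bounds and apply part 2 of Proposition 1. ∎

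### B. The Queue Is Rarely Flushed

Define $H_0$ by $e^{-\kappa\omega H_0}=c_1/\lambda$, where $c_1<1$ is a small constant chosen below. Put $H=H_0+M$, so that $M\le H\le CM\ln\lambda$.

**Lemma 3.** *For every $n$, $\Pr(W_n>H)\le C\lambda e^{-\beta M}$.*

*Proof.* For large $N$ we have $\kappa\omega\le\beta$. By Lemma 2 and $Y_{n+1}\le W_n$, the last term of (11) is at most
$$Ce^{(\beta-\kappa\omega)W_n}\le\frac{Cc_1}{\lambda}(1+V_n)+Ce^{\beta H_0}.$$
Choose $c_1$ so that $Cc_1/\lambda\le c_0/(1+\lambda)$. Then (11) gives $E[e^{\beta W_n}]\le C\lambda e^{\beta H_0}$ for all $n$. Apply Markov's inequality. ∎

Call the index $n$ *regular* if the batches $j\le n$ with $t_j>z_n-a$ contain at most $\theta N/2$ cold entries. This event lies in $\mathcal F_n$. If $n$ is regular, then
$$\text{at least }\theta N/4\text{ cold files are free from time }\max(s_n,z_n-a)\text{ until }s_{n+1}.\tag{13}$$
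Indeed, an entry waiting at such a time belongs to one of those batches or to batch $n+1$.

**Lemma 4.** *Every index $n$ is regular with probability at least $1-e^{-a}$.*

*Proof.* Let $\Phi_j$ be the event that the batches $i>j$ with $z_i\le z_j+a$ contain more than $\theta N/2-S$ cold entries. We first show that $\Pr(\Phi_j)\le2e^{-2a}$. Condition on $\mathcal F_j$ and suppose that $W_j\le H$. Put
$$y=\frac{\theta M}{16}\ge a,\qquad I=(s_j,z_j-y],\qquad\zeta=\frac{\theta M}{64H}\ge\frac c{\ln\lambda}.$$

The entries counted in $\Phi_j$ arrive in $(s_j,z_j+a]$. We set aside two kinds.

- Those arriving outside $I$ are points of $\Pi$ in an interval of length at most $2y$. The number of such points is Poisson with mean at most $\theta N/8$.
- Cold entries arriving in $I$ while fewer than $2\zeta N$ cold files are free have intensity at most $4\zeta\lambda$. Here the set of free files is determined by $\mathcal F_j$ and the past of $\Pi$, since no later batch starts before $z_j$. Their number is dominated by a Poisson variable of mean $4\zeta\lambda H=\theta N/16$.

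Outside an event of probability $2e^{-cN}$, these numbers are at most $\theta N/5$ and $\theta N/8$. On $\Phi_j$, at least $\theta N/8$ counted entries then remain, and they occupy at least $\theta N/(8S)$ batches.

Call $i>j$ *rich* if $s_i\le z_j-y$, $z_i\le z_j+a$, and at least $\zeta N$ cold files are free at time $s_i$. This event lies in $\mathcal F_i$. All the batches just found, except possibly the last, are rich. The first condition holds because a later batch has an entry in $I$, and the third because $2\zeta N-S\ge\zeta N$. So there are more than $k_1=\lfloor\theta N/(10S)\rfloor$ rich indices.

A rich index has $y\le W_i\le H+a\le H_0+2M$. By (12), given $\mathcal F_i$, the next service lasts at least $\xi$ with probability at least
$$q=c(\ln\lambda)^{-S}\lambda^{-1-\eta}.$$
For large $\lambda$ we have $k_1q\ge16a/\xi$. If there are more than $k_1$ rich indices, the services following the first $k_1$ all lie in $[z_j,z_j+a]$. So at most $a/\xi$ of them last at least $\xi$. By comparison with a binomial variable and the Chernoff bound, this has probability at most $e^{-k_1q/8}\le e^{-2a}$. With Lemma 3,
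$$\Pr(\Phi_j)\le C\lambda e^{-\beta M}+2e^{-cN}+e^{-2a}\le2e^{-2a}.$$

Now suppose $n$ is not regular, and let $j$ be the first batch with $t_j>z_n-a$. Then $\Phi_j$ occurs and $T_{j+1}+\dots+T_n\le a$. By part 1 of Proposition 1, the case $j<n-N^2$ has probability at most $e^{-\delta_PN^2/8}$. A union bound over the other $N^2+1$ values of $j$ completes the proof. ∎

### C. Entering and Keeping a Large Backlog

**Lemma 5.** *For $n\ge n_1=\lceil e^{a/2}\rceil$, we have $\Pr(W_n<a_0)\le2e^{-a_0}$.*

*Proof.* *Entering.* From any state, the next backlog is at least $\xi$ with probability at least $\delta_P$. Suppose an index is regular and its backlog lies in $[i\xi/2,2a_0)$, where $i\ge2$. By (7), (12) and (13), the next backlog is at least $(i+1)\xi/2$ with probability at least $c(i/M)^m$.

Put $k_2=\lceil4a_0/\xi\rceil$. From any state, within $k_2$ steps we therefore meet an irregular index or a backlog of at least $2a_0$ with probability at least
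$$\delta_P\prod_{i=1}^{k_2}c(i/M)^m\ge\delta_Pe^{-Ca_0\ln\lambda}\ge e^{-a/4}.\tag{14}$$
Here we used $k_2!\ge(k_2/e)^{k_2}$ and $a/a_0=\lambda^\eta$.

*Keeping.* Let $j$ be regular and put $\Gamma'=(s_{j+1}-\max(s_j,z_j-a))^+$. By (1) and (13), entries arrive with intensity at least $c\lambda$ during this time, and it ends no later than the $S$th of them. Hence $E[e^{\Gamma'}\mid\mathcal F_j]\le1+C/\lambda\le2$. By (7),
$$W_{j+1}\ge\min(W_j,a)-\Gamma'+T_{j+1}.$$
If $a_0\le W_j\le a$, then (12) gives $\Pr(T_{j+1}\ge\xi\mid\mathcal F_j)\ge c\lambda^{-3\eta m}\ge c\lambda^{-1/2}$. Therefore
$$E[e^{\Gamma'-T_{j+1}}\mid\mathcal F_j]\le1+C/\lambda-(1-e^{-\xi})\,c\lambda^{-1/2}\le1.$$
Including the case $W_j>a$, every regular $j$ with $W_j\ge a_0$ satisfies
$$E[e^{-W_{j+1}}\mid\mathcal F_j]\le e^{-W_j}+2e^{-a}.\tag{15}$$

*Conclusion.* Consider the indices from $n-n_1$ to $n$. By Lemma 4, one of them is irregular with probability at most $(n_1+1)e^{-a}$. By (14), the probability that all are regular with backlog below $2a_0$ is at most $(1-e^{-a/4})^{\lfloor n_1/k_2\rfloor}$.

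In the remaining case, start at the first of these indices with backlog at least $2a_0$. Stop at the first irregular index, at the first backlog below $a_0$, or at $n$. By (15) and optional stopping, the probability of stopping below $a_0$ is at most $e^{a_0}(e^{-2a_0}+2n_1e^{-a})$. Since $a\ge8a_0$, the three bounds sum to at most $2e^{-a_0}$. ∎

### D. Proof of Theorem 2

(a) Work under stationarity. By (7), Lemmas 3 and 5 and Proposition 1, we have $a_0/2\le Y_{n+1}\le W_n\le H$ outside an event of probability $e^{-\Omega(N)}$. By (9) and (10),
$$a_0/5\le E[D]\le H+C.$$
For large $\lambda$ this gives both bounds.

(b) Let $n$ be regular with $W_n\le\delta M$, where $\delta\le\lambda^{-2\eta}$. By (13), the free files have total popularity at least $c$ while batch $n+1$ forms. So each new entry is for file $i$ with conditional probability at most $Cp_i$. A jam needs at least one merged request. By (1),
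$$E[\chi_{n+1}\mid\mathcal F_n]\le C\sum_ip_i\min(1,\delta Np_i)\le C\int_0^1v^{-\gamma}\min(1,\delta v^{-\gamma})\,dv.$$
The integral tends to zero with $\delta$, because $\gamma<1$. Choose $\delta=\delta(\lambda)$ so that the last term of (11) is at most $c_0(1+V_n)/(1+\lambda)$. Since $\ell\ge\lambda$,
$$E[V_{n+1}\mid\mathcal F_n]\le\Big(1-\frac{c_0}{1+\lambda}\Big)V_n+\frac C\lambda.$$

Let $n^*$ be the first index that is irregular or has backlog above $\delta M$. Induction gives $E[V_n;\,n^*\ge n]\le C$. By Lemma 4 and Markov's inequality, $\Pr(n^*=n)\le e^{-a}+Ce^{-\beta\delta M}$. Hence $\Pr(n^*\le e^{bN})\le e^{-bN}$ for some $b(\lambda)>0$.

Now (9) and (10) give $E[\Delta_n]\le C\lambda$ for all $n\le e^{bN}$. Every batch serves at least one request, so (b) follows. ∎

*Remarks:* By Lemma 5 and the proof of (b), the collapse takes $e^{\Theta(N)}$ services to appear. It can be prevented by sending the files of a jammed batch one after another. That service satisfies (3), so the proof of Theorem 1 applies.

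## VI. Fixed Point Approximation of Mean Sojourn Time

### A. Several Fixed Points

The approximation in [1] assigns a common wait $d$ to all entries. It puts $\lambda_i'=\lambda p_i/(1+\lambda p_id)$ and $\lambda'(d)=\sum_i\lambda_i'$. A batch is formed by drawing $S$ distinct files successively with weights $\lambda'_i$, and giving them the lists (6) with $w=d$. Let $T(d)$ and $T_2(d)$ be the first two moments of its service time. Algorithm 1 of [1] seeks a solution of
$$d=\frac{\lambda'(d)\,T_2(d)}{2\,(S-\lambda'(d)T(d))}.\tag{16}$$

**Proposition 2.** *Under the assumptions of Theorem 2, with $\lambda_0$ and $N_0$ large enough, (16) has at least three positive solutions. One is below $1/\beta$ and another is above $N/\lambda$.*

*Proof.* Equation (16) is equivalent to $\Psi(d)=S$, where $\Psi(d)=\lambda'(d)\big(T(d)+T_2(d)/(2d)\big)$ is continuous. We check its value in four places.

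- As $d\downarrow0$, $\Psi(d)\to\infty$.
- At $d=1/\beta$, all lists are singletons with probability tending to one as $N\to\infty$, since $p_1\to0$. As $T+\beta T^2/2\le(e^{\beta T}-1)/\beta$, we get $\Psi(1/\beta)\le\lambda\mu+o(1)<S$.
- At $d=M$, (1) gives $c\lambda/N\le\lambda_i'\le\lambda/N$. So all $S$ files are cold with probability at least $c$. As in Lemma 2, $T(M)\ge c$. Thus $\Psi(M)\ge c\lambda>S$.
- As $d\to\infty$, $\Psi(d)\le CN/d\to0$.

The intermediate value theorem gives the three solutions. ∎

### B. Uniform Popularity

Let $\gamma=0$ and keep $M=N/\lambda$. The function $\tau(x)=\lambda T(Mx)/S$ does not depend on $N$. It is continuous, and bounded above and away from zero. For $x>0$, $\Psi(Mx)\to S\tau(x)/(1+x)$ as $N\to\infty$. This leads us to the set
$$\mathcal E=\{0\}\cup\{x>0:\tau(x)=1+x\}.$$

**Theorem 3.** *Let $\gamma=0$. Fix any of the three schemes, any $P\ge1$ and any $\lambda>0$. In the stationary SMQ, $\operatorname{dist}(W_n/M,\mathcal E)\to0$ in probability as $N\to\infty$.*

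*Proof.* In this proof bounds may depend on $\lambda$ and $P$.

*Fluid limit.* Take the stationary sequence, and let scaled time $s\ge0$ stand for time $s_0+Ms$. Let $G^N(s)$ be the number of entries that arrive in scaled time $(0,s]$, divided by $N$. Let $R^N(s)$ be the number of these that have started service by then, divided by $N$. Put $x^N(s)=(z_n-s_0)/M-s$, where $n$ is the last index with $s_n\le s_0+Ms$.

By Doob's $L^2$ inequality, the following hold uniformly on bounded intervals, with errors that vanish in probability after scaling.

- $G^N$ is the integral of the fraction of free files.
- Sums of the $T_n$ equal the sums of their means given $\mathcal F_{n-1}^+$.
- Sums of the $z_n-z_{n-1}$ equal the sums of their means given $\mathcal F_{n-1}$. These means are bounded above and away from zero, since an idle period has mean $1/\lambda$.

Each batch has between $1$ and $S$ entries. Hence $(x^N,G^N,R^N)$ is asymptotically Lipschitz with a fixed constant, and it is tight by (10). It suffices to work along a subsequence that converges in law, with limit $(x,G,R)$. By (10), $0\le x\le\lambda\bar T$.

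For $s>x(0)$, the rate $u=R'$ is bounded above and away from zero, and $f=1-G+R$ is the fraction of free files. With $\varphi(s)=s+x(s)$,
$$G'=f,\qquad R(\varphi(s))=G(s),\qquad\varphi'=f\,\tau(x)\ \text{ on }\{x>0\}.\tag{17}$$
The second identity expresses service in order of arrival. For the third, consider a compact interval on which $x>0$. There the batches are full, the BS does not idle, and an entry arriving at $s$ waits $M(x(s)+o(1))$. So $\varphi$ grows by $(N/S)\,T(Mx)/M=\tau(x)$ per unit of $G$. Finally, $x'=0$ almost everywhere on $\{x=0\}$.

*An energy identity.* Since $f'=u-f$, the function $f$ is bounded away from zero after time $x(0)+1$. So $\varphi$ is bi-Lipschitz from then on. In what follows, integrals run from $x(0)+1$ to an arbitrary upper limit, and the $O(1)$ terms are uniform in that limit.

By (17), $u(\varphi)\varphi'=f$ almost everywhere. As $x$ and $u$ are bounded, a change of variables gives $\int u^2=\int f^2/\varphi'+O(1)$. Almost everywhere, both on $\{x>0\}$ and on $\{x=0\}$,
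$$f^2-\frac{f^2}{\varphi'}=\frac{(x')^2+x'}{\tau(x)^2}.$$
The term $x'/\tau(x)^2$ has a bounded primitive. Therefore
$$\int f^2-\int u^2=\int\frac{(x')^2}{\tau(x)^2}+O(1).$$
On the other hand, $u=f+f'$ gives $\int u^2-\int f^2=\int(f')^2+O(1)$. Adding the two identities,
$$\int^\infty\Big(\frac{(x')^2}{\tau(x)^2}+(f')^2\Big)ds<\infty.\tag{18}$$

*Limit points.* By (18), the variation of $x$ and $f$ over intervals of bounded length tends to zero as $s\to\infty$. Hence
$$1-f(s)=R(\varphi(s))-R(s)=\int_s^{\varphi(s)}(f+f')=x(s)f(s)+o(1).$$
Suppose $x(s)\to\bar x>0$ along a sequence of times tending to infinity. By (17), $x(s+1)-x(s)\to\tau(\bar x)/(1+\bar x)-1$ along that sequence. This limit must be zero. So $\operatorname{dist}(x(s),\mathcal E)\to0$ almost surely.

Fix $v>1$. With probability tending to one, the scaled time of $s_{\lfloor vN\rfloor}$ lies in a fixed bounded subset of $[v-1,\infty)$, since $G'\le1$. At that time $x^N$ equals $W_{\lfloor vN\rfloor}/M$, which has the law of $W_0/M$. Thus, for every $\delta>0$,
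$$\limsup_N\Pr\big(\operatorname{dist}(W_0/M,\mathcal E)>\delta\big)\le\Pr\Big(\sup_{s\ge v-1}\operatorname{dist}(x(s),\mathcal E)\ge\delta\Big).$$
Let $v\to\infty$. ∎

**Corollary 1.** *Let $\gamma=0$.*

*(a) For any scheme and any $P\ge1$, if $\tau(x)<1+x$ for all $x>0$, then $E[D]=o(N)$.*

*(b) Under the assumptions of Theorem 2, with $\lambda_0$ and $N_0$ large enough,*
$$E[D]=\frac{K}{2\kappa}\cdot\frac N\lambda\,\big(\ln\lambda-\ln\ln\lambda+O(1)\big),$$
*where the $O(1)$ is uniform in $N$, $P$ and $\lambda$. For $K\ge2L$ we have $K/(2\kappa)=K/(4L)$.*

*Proof.* For $\gamma=0$ we have $\bar\nu\le S(1+W_n/M)$. By (9) and (10), an event of probability $o(1)$ then contributes $o(1)$ to $E[\nu_n]$ and $o(M)$ to $E[\Delta_n]$. Part (a) now follows from Theorem 3, since $\mathcal E=\{0\}$.

For (b), all files have the same popularity, so the computation in Lemma 2 needs no factor $1+\eta$. With $\lambda\mu\le S$, it gives
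$$c\lambda\min(1,x)^me^{-\kappa x/K}\le\tau(x)\le1+C\lambda e^{-\kappa x/K}.$$
By Lemma 5, only points of $\mathcal E$ with $x\ge\lambda^{-3\eta}/2$ matter. On $[\lambda^{-3\eta}/2,1]$ we have $\tau\ge c\sqrt\lambda>2$, so any such point exceeds one. It therefore satisfies $c\lambda\le xe^{\kappa x/K}\le C\lambda$. That is, $x=x^*+O(1)$ with $x^*=(K/\kappa)(\ln\lambda-\ln\ln\lambda)$.

Apply Theorem 3 to $W_n$ and $W_{n+1}$. With probability tending to one, every entry of batch $n+1$ waits $w=M(x^*+O(1))$. By (8), the mean total wait of its requests divided by their mean number is $w/2+O(M)$. Hence $E[D]=M(x^*/2+O(1))$. ∎

## VII. Conclusion and Future Work

We have studied SMQ at high SNR with a large library, homogeneous Rayleigh channels, $S\le L$ and a Zipf exponent below one. At request rates $\lambda_0\le\lambda\le\rho\log_2P$, the delay under MMF beamforming grows linearly with the library exactly when $S(K-L)\ge K$. Not merging, sending one stream, NOMA and rate splitting each keep it bounded. Rate splitting can therefore give an unbounded gain even with homogeneous channels, and a simulation started empty can miss this.

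Our constants are not optimised, and we give no numerical value for $\lambda_0$. The experiments of [1] use $P=10$, $N=100$ and $\gamma=1$, which our results do not cover. We have shown that their conclusions do not hold for all parameters, and have not contradicted the experiments themselves. Future work may determine the least power at which collapse occurs, and treat $\gamma\ge1$ and the two-queue system of [1].

## References

[1] R. Raghu, M. Panju and V. Sharma, "Queueing theoretic models for multiuser MISO content-centric networks with SDMA, NOMA, OMA and rate-splitting downlink," arXiv:2111.06352, 2021.

[2] M. Panju, R. Raghu, V. Sharma and R. Ramachandran, "Queuing theoretic models for multicast and coded-caching in downlink wireless systems," arXiv:1804.10590, 2018.

[3] H. Joudeh and B. Clerckx, "Rate-splitting for max-min fair multigroup multicast beamforming in overloaded systems," arXiv:1707.00304, 2017.

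[4] L. Yin and B. Clerckx, "Rate-splitting multiple access for multigroup multicast and multibeam satellite systems," arXiv:2008.05091, 2020.

[5] M. Kountouris and A. Avranas, "Delay performance of multi-antenna multicasting in wireless networks," arXiv:1806.01035, 2018.

[6] J. Dong, P. Feldman and G. B. Yom-Tov, "Service systems with slowdowns: Potential failures and proposed solutions," *Operations Research*, vol. 63, pp. 305–324, 2015.

[7] J. Selen, I. J. B. F. Adan, V. G. Kulkarni and J. S. H. van Leeuwaarden, "The snowball effect of customer slowdown in critical many-server systems," arXiv:1502.02856, 2015.

[8] N. Antunes, C. Fricker, P. Robert and D. Tibi, "Stochastic networks with multiple stable points," arXiv:math/0601296, 2006.

[9] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003, Chapter VI.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, pp. 502–525, 1982.
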